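# SHARP THRESHOLDS FOR EXTRAGRADIENT METHODS WITH AN INNER-PRODUCT ARMIJO RULE IN BILEVEL COCOERCIVE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Petruşel, Tan and Yao stated that two inertial methods, of subgradient extragradient and Tseng type, solve bilevel variational inequalities when the Armijo rule controls only an inner product. We show that both statements are false and find sharp replacements. Let $\delta$ be the first trial stepsize and $\mu\in(0,1)$ the Armijo constant. For $1/L$-cocoercive lower-level operators and arbitrary closed convex feasible sets, both methods converge strongly if $\mu<1/(\delta L)$ and can fail if $\mu>1/(\delta L)$. Without constraints, and for $\delta L>2$, the threshold is $(\delta L+2)/(\delta^2L^2-2\delta L+4)$. Above it, the methods fail even for the gradient of a strongly convex function on the plane. For gradients with condition number $\kappa$, the supremum of the constants $\mu$ that are safe for all trial stepsizes is asymptotic to $2/\sqrt\kappa$. Finally, for every choice of the linesearch parameters, the methods converge on all solvable unconstrained convex quadratic lower-level problems, but fail on some convex quadratic program over a polytope of dimension at most three.

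**Key Words and Phrases:** Bilevel variational inequality, extragradient method, Armijo rule, cocoercive operator, sharp threshold, counterexample.

**2020 Mathematics Subject Classification:** 65K15, 47H05, 90C25.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $M,F:\mathcal H\to\mathcal H$ are operators. We write $\mathrm{VI}(C,M)$ for the solution set of the variational inequality

$$\text{find } y^*\in C \text{ such that } \langle My^*,v-y^*\rangle\ge0,\quad\forall v\in C. \tag{VIP}$$

The bilevel problem uses $F$ to select one of these solutions:

$$\text{find } p\in \mathrm{VI}(C,M) \text{ such that } \langle Fp,v-p\rangle\ge0,\quad\forall v\in \mathrm{VI}(C,M). \tag{BVIP}$$

Korpelevich's extragradient method [7] starts each iteration from a trial point $y=P_C(w-\chi Mw)$. So do its variants with a single projection onto $C$, due to Tseng [16] and to Censor, Gibali and Reich [3]. When no Lipschitz constant is known, $\chi$ is the first of the numbers $\delta,\delta\ell,\delta\ell^2,\dots$ that passes a test. The usual test, in the tradition of Khobotov [6] and Tseng [16], is

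$$\chi\|Mw-My\|\le\mu\|w-y\|. \tag{Ar-N}$$

A weaker test is

$$\chi\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2. \tag{Ar-I}$$

It comes from the projection methods of Solodov and Tseng [12] and Sun [13]; see also [15]. In those methods, the length of the second step is computed separately from a separating hyperplane.

Qin, Petruşel, Tan and Yao [9] used (Ar-I), which they call (Ar-2), directly in the subgradient extragradient and Tseng steps. They added inertia and Yamada's hybrid steepest descent step [18]. Their Theorems 3.2 and 3.3 assert strong convergence to the solution of (BVIP) for all $\delta>0$ and $\ell,\mu\in(0,1)$. The class of operators covered includes every monotone Lipschitz operator on $\mathbb R^d$.

The proofs deduce (Ar-N) from (Ar-I); see the first line of the proof of [9, Lemma 3.4]. This is valid for monotone operators on the line, but a rotation of the plane refutes both theorems (Example 4.1). However, (Ar-I) is vacuous for a rotation through a right angle, whereas the operators in the experiments of [9] are gradients. This leads to the following question. *For which parameters is (Ar-I) safe if $M$ is cocoercive, the gradient of a convex function, or the gradient of a convex quadratic?*

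We obtain four answers.

(i) For $1/L$-cocoercive operators and arbitrary $C$, the threshold for $\mu$ is $1/(\delta L)$. Theorem 3.1 also gives the threshold for a strongly monotone version of this class.

(ii) For $C=\mathcal H$ and $\delta L>2$, the threshold is $(\delta L+2)/(\delta^2L^2-2\delta L+4)$, and restricting to gradients does not raise it. Theorem 3.2 also gives a formula in the strongly convex case, and proves it sharp whenever its value is at most $3/4$.

(iii) For convex quadratics and $C=\mathcal H$, all linesearch parameters are safe (Theorem 3.3).

(iv) For convex quadratics over polytopes, no linesearch parameters are safe for the whole class (Theorem 3.4).

The failures occur from an open set of initial points. They hold for any admissible inertial and regularization sequences and any admissible $F$, provided the coefficient $\gamma$ of $F$ is small.

We know of no earlier thresholds for these steps under (Ar-I). Among recent related results, Shehu [11] proves sharpness of the constant stepsize bound for reflected splitting methods. Sun, Zhang and Zhao [14] show that a claim in Khobotov's analysis of (Ar-N) needs local Lipschitz continuity.

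Our constructions borrow two ideas from the study of the heavy-ball method. Attracting cycles were used by Lessard, Recht and Packard [8]. Goujaud, Taylor and Dieuleveut [5] realized cycles by the projection onto a polygon, as we do in Lemma 3.4. The Barzilai–Borwein method shows a similar pattern: it converges on strictly convex quadratics [10], but can cycle for nonquadratic functions [2] or under box constraints [4].

Section 2 collects definitions and known facts. Section 3 contains the main results. Section 4 evaluates them at the parameters used in [9], and Section 5 records what is left open.

## 2. Preliminaries

We denote by $P_C$ the metric projection onto $C$, and by $\mathbb B(z,\eta)$ the closed ball with center $z$ and radius $\eta$. For $0\le m<L$, we use two classes of operators on $\mathcal H$.

(i) $\mathcal K(m,L)$ consists of the operators $M$ such that, for all $x,y$,
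$$\|Mx-My\|^2+mL\|x-y\|^2\le(m+L)\langle Mx-My,x-y\rangle. \tag{2.1}$$

(ii) $\mathcal G(m,L)$ consists of the $L$-Lipschitz gradients $\nabla f$ such that $f-\frac m2\|\cdot\|^2$ is convex.

Inequality (2.1) says exactly that $M-\frac{m+L}2I$ is $\frac{L-m}2$-Lipschitz. Hence every $M\in\mathcal K(m,L)$ is $L$-Lipschitz and $m$-strongly monotone (monotone if $m=0$). It also belongs to $\mathcal K(0,L)$, which is the class of *$1/L$-cocoercive* operators.

**Lemma 2.1** ([1]). *One has $\mathcal G(m,L)\subset\mathcal K(m,L)$. If $K$ is nonempty, closed and convex, then $P_K$ is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12\operatorname{dist}^2(\cdot,K)$. In particular, $mI+(L-m)P_K\in\mathcal G(m,L)$.*

**Lemma 2.2** (Minty's lemma). *If $M$ is monotone and continuous, then $x\in C$ belongs to $\mathrm{VI}(C,M)$ if and only if $\langle Mv,v-x\rangle\ge0$ for all $v\in C$. In particular, $\mathrm{VI}(C,M)$ is closed and convex.*

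**Lemma 2.3** ([17]). *Let $V_n\ge0$ and $V_{n+1}\le(1-t_n)V_n+t_nq_n$ for all large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup q_n\le0$. Then $V_n\to0$.*

## 3. Main results

We impose the following conditions.

(C1) $M$ is monotone and $L$-Lipschitz, and $\mathrm{VI}(C,M)\neq\emptyset$.

(C2) $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz, with $\beta>0$ and $0<\gamma<2\beta/L_F^2$.

(C3) $\theta>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n>0$ and $\epsilon_n/\alpha_n\to0$.

Then (BVIP) has a unique solution $p$. All our counterexamples are finite-dimensional, so they satisfy every hypothesis of [9]. Algorithms S and T below are Algorithms 3.2 and 3.3 of [9].

---

**Algorithms S and T**

**Initialization:** Choose $\delta>0$, $\ell,\mu\in(0,1)$ and $x_0,x_1\in\mathcal H$. Put $\Gamma=\{\delta\ell^j:j=0,1,\dots\}$.

*Step 1.* Set $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, and $\theta_n=\theta$ if $x_n=x_{n-1}$.

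*Step 2.* Let $\chi_n$ be the largest $\chi\in\Gamma$ for which $w=w_n$ and $y=P_C(w_n-\chi Mw_n)$ satisfy (Ar-I). Let $y_n$ be the corresponding point $y$.

*Step 3 (S).* Set $z_n=P_{T_n}(w_n-\chi_nMy_n)$, where $T_n=\{x:\langle w_n-\chi_nMw_n-y_n,x-y_n\rangle\le0\}$.

*Step 3 (T).* Set $z_n=y_n-\chi_n(My_n-Mw_n)$.

*Step 4.* Set $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

---

If $C=\mathcal H$, the two algorithms coincide. Every $\chi\le\mu/L$ passes the test, so $\chi_n$ lies in the finite set
$$\Gamma_L=\{\chi\in\Gamma:\chi\ge\min\{\delta,\ell\mu/L\}\}.$$
Note also that $\|w_n-x_n\|\le\epsilon_n$.

Given $w$, $\chi$ and $y=P_C(w-\chi Mw)$, we write
$$e=w-y,\qquad\Delta=\chi(Mw-My),\qquad\nu=w-\chi Mw-y,\qquad s(w,\chi)=\frac{\langle\Delta,e\rangle}{\|e\|^2}.$$
The vector $\nu$ is an outer normal to $C$ at $y$, and $\chi My=e-\Delta-\nu$. If $w\notin\mathrm{VI}(C,M)$, then $e\ne0$ and (Ar-I) reads $s(w,\chi)\le\mu$.

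**Definition 3.1.** Fix $\delta,\ell,\mu$ and a class $\mathcal P$ of pairs $(C,M)$ satisfying (C1).

(i) An algorithm *converges on* $\mathcal P$ if $x_n\to p$ in norm for every pair in $\mathcal P$, all data satisfying (C2)–(C3), and all $x_0,x_1$.

(ii) It *fails on* $\mathcal P$ if, for all data satisfying (C3), there are a pair in $\mathcal P$ and a nonempty open set $O$ with the following property. For every $F$ as in (C2), every sufficiently small $\gamma>0$, every $x_0$ and every $x_1\in O$,
$$\inf_{n\ge1}\operatorname{dist}(x_n,\mathrm{VI}(C,M))>0.$$

**Remark 3.1.** Only the product $\gamma F$ enters the iteration. Failure therefore gives a counterexample for any prescribed $\gamma$, with $F$ a small multiple of $I$.

### 3.1. Criteria for convergence and for failure

The first lemma contains the standard estimates of [3, 16], which do not depend on the test.

**Lemma 3.1.** *In both algorithms, $\|z_n-y_n\|\le\|\Delta_n\|$ and*
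$$\|z_n-p\|^2\le\|w_n-p\|^2-\|e_n\|^2+\|\Delta_n\|^2. \tag{3.1}$$

*Proof.* We omit the index $n$. We have $\langle My,y-p\rangle\ge0$ and $\langle\nu,y-p\rangle\ge0$.

In Algorithm T, $z=y+\Delta=w-d$, where $d=e-\Delta=\chi My+\nu$. Expanding gives
$$\|z-p\|^2=\|w-p\|^2-2\langle d,y-p\rangle+\|d\|^2-2\langle d,e\rangle. \tag{3.2}$$
Since $\|d\|^2-2\langle d,e\rangle=\|\Delta\|^2-\|e\|^2$, this proves (3.1).

In Algorithm S, $y=P_T(w-\chi Mw)$, so $\|z-y\|\le\|\Delta\|$. Since $p\in T$ and $\langle\nu,z-y\rangle\le0$,
$$\begin{aligned}\|z-p\|^2&\le\|w-p\|^2-\|w-z\|^2+2\chi\langle My,p-z\rangle\\&\le\|w-p\|^2-\|w-z\|^2+2\langle e-\Delta,y-z\rangle\\&=\|w-p\|^2-\|e\|^2-\|z-y\|^2+2\langle\Delta,z-y\rangle.\end{aligned}$$
The last two terms sum to at most $\|\Delta\|^2$. □

The next criterion allows descent in an equivalent norm, for which $F$ need not be monotone.

**Lemma 3.2.** *Assume (C1)–(C3). Let $W$ be a self-adjoint linear operator with $c_0I\le W\le I$, where $c_0>0$, and put $\|x\|_W^2=\langle Wx,x\rangle$. Suppose that, for some $c_1,c_2>0$ and all $n$,*
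$$\|z_n-p\|_W^2\le\|w_n-p\|_W^2-c_1\|e_n\|^2,\qquad\|(I-W)(w_n-p)\|\le c_2\|e_n\|. \tag{3.3}$$
*Then $x_n\to p$ in norm.*

*Proof.* Put $\tau_n=\gamma\alpha_n$, $V_n=\|x_n-p\|_W^2$, $u_n=z_n-p$ and
$$q_n=2\langle Fp,p-w_n\rangle-\frac{c_1}{4\tau_n}\|e_n\|^2.$$
The constants $Q_i$ below do not depend on $n$.

**Claim 1.** For large $n$,
$$V_{n+1}\le(1-\beta\tau_n/2)V_n+\tau_n(q_n+o(1)). \tag{3.4}$$

Lemma 3.1 gives $\|z_n-w_n\|\le(1+\delta L)\|e_n\|$. Hence $\|(I-W)u_n\|\le Q_1\|e_n\|$. Now
$$V_{n+1}=\|u_n\|_W^2-2\tau_n\langle u_n,Fz_n\rangle+2\tau_n\langle(I-W)u_n,Fz_n\rangle+\tau_n^2\|Fz_n\|_W^2.$$
Here $\|Fz_n\|\le\|Fp\|+L_F\|u_n\|$ and
$$\langle u_n,Fz_n\rangle\ge\beta\|u_n\|^2+\langle Fp,w_n-p\rangle-(1+\delta L)\|Fp\|\|e_n\|.$$
Young's inequality yields
$$V_{n+1}\le\|u_n\|_W^2-2\beta\tau_n\|u_n\|^2+2\tau_n\langle Fp,p-w_n\rangle+\tfrac{c_1}4\|e_n\|^2+Q_2\tau_n^2(1+\|u_n\|^2).$$
For large $n$ we have $Q_2\tau_n\le\beta$ and $\beta\tau_n\le1/2$. Using $\|u_n\|\ge\|u_n\|_W$ and (3.3), we obtain
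$$V_{n+1}\le(1-\beta\tau_n)\|w_n-p\|_W^2+\tau_nq_n+Q_2\tau_n^2.$$
Finally, $\|w_n-p\|_W^2\le(1+\epsilon_n)V_n+\epsilon_n+\epsilon_n^2$ and $\epsilon_n=o(\tau_n)$. This gives (3.4).

**Claim 2.** The sequence $\{x_n\}$ is bounded.

Indeed, $q_n\le\beta V_n/4+Q_3$. So (3.4) gives $V_{n+1}\le\max\{V_n,4(Q_3+1)/\beta\}$ for large $n$.

**Claim 3.** $\limsup q_n\le0$.

Otherwise $q_n\ge\varepsilon>0$ along a subsequence. By Claim 2, $e_n\to0$ along it, and so $\Delta_n\to0$. Passing to a further subsequence, $w_n$ and $y_n$ converge weakly to some $x\in C$. For $v\in C$,
$$\langle Mv,v-y_n\rangle\ge\langle My_n,v-y_n\rangle\ge\chi_n^{-1}\langle e_n-\Delta_n,v-y_n\rangle\to0.$$
Lemma 2.2 gives $x\in\mathrm{VI}(C,M)$. Thus $\langle Fp,p-x\rangle\le0$, which contradicts $q_n\ge\varepsilon$.

The conclusion follows from (3.4) and Lemma 2.3. □

For counterexamples we need sets that remain invariant under small errors in the iterate and in the test.

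**Definition 3.2.** Let $\eta>0$. A stepsize $\chi\in\Gamma$ is *$\eta$-admissible at* $w\notin\mathrm{VI}(C,M)$ if $s(w,\chi)\le\mu+\eta$ and $s(w,\chi')>\mu$ for all larger $\chi'\in\Gamma$.

A nonempty bounded set $U$ at positive distance from $\mathrm{VI}(C,M)$ is a *trap* if, for some $\eta>0$,
$$\mathbb B(y+\Delta,\eta)\subset U$$
whenever $w\in U$ and $\chi$ is $\eta$-admissible at $w$.

The *dilations* of $(C,M)$ are the pairs $(\omega C,\omega M(\cdot/\omega))$ with $\omega>0$. Dilation preserves the classes $\mathcal K(m,L)$ and $\mathcal G(m,L)$.

**Lemma 3.3.** *Let $(C,M)$ satisfy (C1) in $\mathbb R^d$, with $M$ being $m$-strongly monotone for some $m\ge0$. Suppose that the pair has a trap. Then:*

(i) *Algorithm T fails on the class of its dilations.*

(ii) *For large $\Lambda$, Algorithm S fails on the class of dilations of the pair*
$$\widetilde C=C\times[0,1],\qquad\widetilde M(x,t)=(Mx,mt+\Lambda).$$

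*Proof.* (i) The stepsize selected by (Ar-I) is admissible. Hence
$$w_n\in U\ \Longrightarrow\ \mathbb B(z_n,\eta)\subset U. \tag{3.5}$$
The rest of the argument uses only (3.5) and the invariance of the test under dilation.

Dividing the iterates for a dilated pair by $\omega$ gives the iterates for $(C,M)$, with $\epsilon_n/\omega$ and $F(\omega\,\cdot)/\omega$ in place of $\epsilon_n$ and $F$. We may therefore assume that $\sup\epsilon_n\le\eta/2$. Take $\gamma$ so small that $\gamma\sup_U\|F\|\le\eta/2$.

By (3.5), $U$ contains a ball of radius $\eta$. Let $O$ be the concentric open ball of radius $\eta/2$. If $x_1\in O$, then $w_1\in U$. If $w_n\in U$, then both $x_{n+1}$ and $w_{n+1}$ lie in $\mathbb B(z_n,\eta)\subset U$. Thus $x_n\in U$ for all $n\ge1$.

(ii) The new solution set is $\mathrm{VI}(C,M)\times\{0\}$. By compactness, $\|e\|\ge e_0>0$ for all $w\in U$ and $\chi\in\Gamma_L$. Put $\vartheta=e_0\sqrt\eta$ and $\widetilde U=U\times[-\vartheta,\vartheta]$.

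For large $\Lambda$, the trial point at $(w,t)\in\widetilde U$ is $\widetilde y=(y,0)$ for every $\chi\in\Gamma_L$. The new test is
$$s(w,\chi)\|e\|^2+\chi mt^2\le\mu(\|e\|^2+t^2).$$
It implies $s(w,\chi)\le\mu+\eta$. It also holds whenever $s(w,\chi)\le\mu$, because $\chi m\le s(w,\chi)$. So the selected stepsize is $\eta$-admissible at $w$.

As $\Lambda\to\infty$, the vector $\widetilde\Delta=(\Delta,\chi mt)$ stays bounded. Meanwhile $\|\widetilde\nu\|\to\infty$ and $\widetilde\nu/\|\widetilde\nu\|\to(0,-1)$, uniformly on $\widetilde U\times\Gamma_L$. Step 3 (S) projects $\widetilde y+\widetilde\nu+\widetilde\Delta$ onto the half-space with outer normal $\widetilde\nu$ at $\widetilde y$. For large $\Lambda$, it gives
$$\widetilde z=\widetilde y+\widetilde\Delta-\frac{\langle\widetilde\Delta,\widetilde\nu\rangle}{\|\widetilde\nu\|^2}\widetilde\nu,$$
which tends uniformly to $(y+\Delta,0)$. Thus (3.5) holds for Algorithm S on $\widetilde U$, with radius $\min\{\eta,\vartheta\}/2$. We conclude as in (i). □

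### 3.2. The threshold for arbitrary feasible sets

For $0\le m<L$, define
$$\sigma_0(a,b)=\frac{1+ab}{a+b},\qquad\mu_0=\min_{\chi\in\Gamma}\sigma_0(\chi m,\chi L).$$
The minimum exists because $\sigma_0(\chi m,\chi L)\to\infty$ as $\chi\to0$.

**Theorem 3.1.** *Let $\mathcal P$ consist of all pairs $(C,M)$ with $M\in\mathcal K(m,L)$ and $\mathrm{VI}(C,M)\ne\emptyset$.*

(i) *If $\mu<\mu_0$, both algorithms converge on $\mathcal P$.*

(ii) *If $\mu_0<\mu<1$, both fail on $\mathcal P$. Algorithm T fails already in $\mathbb R^2$, and Algorithm S in $\mathbb R^3$.*

*Proof.* (i) Put $a=\chi_nm$ and $b=\chi_nL$. By (2.1) and (Ar-I),
$$\|\Delta_n\|^2\le\big((a+b)\mu-ab\big)\|e_n\|^2.$$
The coefficient is less than $1$ and takes finitely many values. Apply Lemma 3.1, and then Lemma 3.2 with $W=I$.

(ii) Let $\chi$ attain the minimum, and put $a=\chi m$, $b=\chi L$. Choose $s$ and then $\tau>0$ such that
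$$\max\{\mu_0,\ell\mu\}<s<\mu,\qquad1<s^2+\tau^2<(a+b)s-ab.$$
The last inequality means that $|s+i\tau-\frac{a+b}2|<\frac{b-a}2$. Let $\varepsilon\in(0,s)$ be smaller than the difference between these two numbers.

Put $r_1=\exp(\tau/\varepsilon)$. Let $\phi(r)$ equal $\tau$ on $[0,1]$, equal $\tau-\varepsilon\log r$ on $[1,r_1]$, and vanish for $r\ge r_1$. On $\mathbb R^2=\mathbb C$, define
$$Gw=(s+i\phi(|w|))w,\qquad M=G/\chi.$$
Since $|r\phi'(r)|\le\varepsilon$, the map $G-\frac{a+b}2I$ is $\frac{b-a}2$-Lipschitz. Hence $M\in\mathcal K(m,L)$.

The function $r\mapsto r\sqrt{s^2+\phi(r)^2}$ has derivative at least $s-\varepsilon>0$. Its value at $1$ exceeds $1$, and its value at $r_1$ is less than $r_1$. Thus $G$ maps the compact annulus $U=\{1\le|w|\le r_1\}$ into its interior.

Take $C=\mathbb B(0,\rho)$, which contains the solution $0$. As $\rho\to0$, uniformly for $w\in U$ and $\chi'\in\Gamma$,
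$$s(w,\chi')=(\chi'/\chi)(s+O(\rho)).$$
Since $s<\mu<s/\ell$, the only $\eta$-admissible stepsize is $\chi$ when $\rho$ and $\eta$ are small. For this stepsize, $y+\Delta=Gw+O(\rho)$. So $U$ is a trap.

Lemma 3.3 now applies. The operator $\widetilde M$ also satisfies (2.1), since its last coordinate does so with equality. □

### 3.3. The threshold without constraints

For $a\ge0$ and $b>2$, put $N=(b-2)(a+b)+4$ and
$$\sigma_1(a,b)=\frac{(b-2)(1+ab)+4}{N}=1-\frac{(1-a)(b-1)(b-2)}{N}. \tag{3.6}$$
Define
$$\mu_1=\min\{\sigma_1(\chi m,\chi L):\chi\in\Gamma,\ \chi L>2\},$$
with $\mu_1=\infty$ if $\delta L\le2$.

The following lemma constructs an attracting cycle of length two. Let $R(x_1,x_2)=(-x_1,x_2)$.

**Lemma 3.4.** *Let $b>2$, $0<a<1-2/b$ and $\sigma_1(a,b)<s<1$. For every $c\in(2,b)$ sufficiently close to $b$, there are a trapezoid $K=RK\subset\mathbb R^2$ containing $0$ and a point $w\ne0$ with the following properties. Put $G=aI+(b-a)P_K$ and $y=w-Gw$. Then*
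$$\frac{\langle Gw-Gy,w-y\rangle}{\|w-y\|^2}=s,\qquad\frac{\|Gw-Gy\|^2}{\|w-y\|^2}=1+\frac{4(1-s)}{c-2}. \tag{3.7}$$
*Moreover, the map $E(x)=x-G(x-Gx)$ commutes with $R$ and satisfies*
$$E(w+\xi)=Rw+(1-a+a^2)\xi\quad\text{for all small }\xi. \tag{3.8}$$

*Proof.* Define $h>0$ by
$$(c-2)^2+h^2=\frac{2c(c-2)}{1-s}. \tag{3.9}$$
Set $w=(c,h)$, $y=(2,0)$ and
$$k_y=\frac{(2(c-a),\,0)}{b-a},\qquad k_w=\frac{(c-2-ac,\,(1-a)h)}{b-a}.$$
Let $K$ be the convex hull of $k_y,Rk_y,k_w,Rk_w$. The first coordinate of $k_w$ is positive for $c$ near $b$, because $a<1-2/b$.

We claim that $P_K=k_y$ near $y$ and $P_K=k_w$ near $w$. Direct calculation gives
$$\begin{aligned}(b-a)(y-k_y)&=(2(b-c),\,0),\\(b-a)(w-k_w)&=(bc-c+2,\,(b-1)h),\\(b-a)(k_y-k_w)&=(c+2+a(c-2),\,-(1-a)h).\end{aligned}$$
The vertex $k_y$ has strictly the largest first coordinate. Hence $\langle y-k_y,k-k_y\rangle<0$ for each other vertex $k$.

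For $w$, we first have $\langle w-k_w,Rk_w-k_w\rangle<0$. Next,
$$\langle w-k_w,Rk_y-k_w\rangle<\langle w-k_w,k_y-k_w\rangle=-\frac{D(c)}{(b-a)^2},$$
where
$$D(c)=(1-a)(b-1)h^2-(bc-c+2)(c+2+a(c-2)).$$
Combining (3.6) and (3.9) with the identity
$$(1-a)(b-1)(b-2)^2+(b^2-b+2)(b+2+a(b-2))=2bN$$
gives
$$D(b)=2bN\,\frac{s-\sigma_1(a,b)}{1-s}>0.$$
So $D(c)>0$ for $c$ near $b$. All these inequalities are strict and persist under small displacements of $w$ and $y$. The claim follows from the variational characterization of $P_K$.

Consequently,
$$Gw=(c-2,h)=w-y,\qquad Gy=(2c,0)=w-Rw,$$
and $G$ has derivative $aI$ near both points. This gives (3.8). With $e=w-y$, we also have
$$\langle Gw-Gy,e\rangle=\|e\|^2-2c(c-2),\qquad\|Gw-Gy\|^2=\|e\|^2+8c.$$
Now (3.9) yields (3.7). Finally, $E$ commutes with $R$ because $K=RK$. □

**Theorem 3.2.** *Let $0\le m<L$, and consider solvable problems with $C=\mathcal H$.*

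(i) *If $\mu<\mu_1$, both algorithms converge on the class of these problems with $M\in\mathcal K(m,L)$.*

(ii) *Suppose that $m=0$ or $\mu_1\le3/4$. If $\mu_1<\mu<1$, both fail on the subclass in which $\mathcal H=\mathbb R^2$ and $M\in\mathcal G(m,L)$ is the gradient of a strongly convex function.*

*Proof.* (i) We omit the index $n$. If $e=0$, then $z=w$, so suppose $e\neq0$. Put $a=\chi m$, $b=\chi L$ and $s=s(w,\chi)\le\mu$.

Here $d=e-\Delta=\chi My$ and $Mp=0$. Cocoercivity gives $\langle d,y-p\rangle\ge\|d\|^2/b$. By (3.2),
$$\|z-p\|^2-\|w-p\|^2\le(1-2/b)\|d\|^2-2(1-s)\|e\|^2.$$
If $b\le2$, the right side is at most $-2(1-\mu)\|e\|^2$.

If $b>2$, we use (2.1) in the form
$$\|d\|^2\le\big(1-ab+(a+b-2)s\big)\|e\|^2.$$
The right side is then at most
$$\frac Nb\big(s-\sigma_1(a,b)\big)\|e\|^2\le-\frac Nb(\mu_1-\mu)\|e\|^2.$$
Since $\Gamma_L$ is finite, Lemma 3.2 applies with $W=I$.

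(ii) Let $\chi$ attain the minimum defining $\mu_1$, and put $b=\chi L$. We first choose $a\ge\chi m$ such that
$$0<a<1-2/b,\qquad\sigma_1(a,b)<\mu.$$
If $m=0$, any sufficiently small $a>0$ will do.

If $m>0$, take $a=\chi m$. Were $a\ge1-2/b$, we would have $1-a\le2/b$ and $N\ge b^2-b+4/b$. Then (3.6) would give
$$1-\mu_1<\frac{2(b-2)}{b^2}\le\frac14,$$
contrary to the assumption.

Now choose $s<\mu$ with
$$s>\max\{\sigma_1(a,b),\ \mu-a(\ell^{-1}-1)\}.$$
Take $G$ and $w$ from Lemma 3.4, and put $M=G/\chi$. By Lemma 2.1, $M\in\mathcal G(a/\chi,L)\subset\mathcal G(m,L)$. Its only zero is $0$.

We have $s(w,\chi)=s<\mu$. For $\lambda\ge\ell^{-1}$ and $g=Gw$, strong monotonicity gives
$$s(w,\lambda\chi)=\frac{\langle g-G(w-\lambda g),g\rangle}{\|g\|^2}\ge s+a(\lambda-1)>\mu.$$
Only finitely many elements of $\Gamma$ exceed $\chi$. Hence, for small $\rho$ and $\eta$, the only $\eta$-admissible stepsize on
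$$U=\mathbb B(w,\rho)\cup\mathbb B(Rw,\rho)$$
is $\chi$. For this stepsize, Step 3 is the map $E$. By (3.8), $U$ is a trap once $\eta\le a(1-a)\rho$.

Lemma 3.3(i) completes the proof, since the two algorithms coincide. □

Taking $m=0$ gives the formulas announced in the introduction.

**Corollary 3.1.** *For $1/L$-cocoercive operators, both algorithms converge when $\mu$ is below, and fail when $\mu\in(0,1)$ is above, the following thresholds:*
$$\frac1{\delta L}\quad\text{for arbitrary }C,\qquad\qquad\frac{\delta L+2}{\delta^2L^2-2\delta L+4}\quad\text{for }C=\mathcal H,\ \delta L>2.$$
*The second threshold is the same for $L$-Lipschitz gradients of convex functions. If $C=\mathcal H$ and $\delta L\le2$, every $\mu\in(0,1)$ gives convergence.*

*Proof.* The function $\sigma_0(0,b)=1/b$ decreases for $b>0$, and $\sigma_1(0,b)=(b+2)/(b^2-2b+4)$ decreases for $b>2$. So both minima are attained at $\chi=\delta$. □

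**Corollary 3.2.** *Let $m>0$ and $\kappa=L/m\ge25$. Let $\mathcal P$ consist of all pairs $(C,M)$ with $M\in\mathcal G(m,L)$.*

(i) *If $\mu<2\sqrt\kappa/(\kappa+1)$, both algorithms converge on $\mathcal P$ for all $\delta$ and $\ell$.*

(ii) *If $2/(\sqrt\kappa-2)<\mu<1$ and $\delta=1/\sqrt{mL}$, both fail on $\mathcal P$ for all $\ell$.*

*Proof.* The inequality $1+ab\ge2\sqrt{ab}$ gives $\mu_0\ge2\sqrt\kappa/(\kappa+1)$. In (ii), put $b=\sqrt\kappa$. Then $\mu_1\le\sigma_1(1/b,b)\le2/(b-2)<3/4$. Apply Theorems 3.1(i) and 3.2(ii). □

Lemmas 3.1 and 3.2 also prove convergence under (Ar-N) for every $\mu<1$. The next result shows that no test of the same kind can extend across the boundary $\|\Delta\|=\|e\|$, even for smooth strongly convex minimization.

**Corollary 3.3.** *Let $\Omega\subset\mathbb R^2$ contain a neighborhood of a point $(s,1)$ with $0<s<1$. Replace (Ar-I) by the test*
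$$\left(\frac{\langle\Delta,e\rangle}{\|e\|^2},\ \frac{\|\Delta\|}{\|e\|}\right)\in\Omega.$$
*For all $\delta$ and $\ell$, both algorithms then fail on the class of pairs $(\mathbb R^2,\nabla f)$ with $f$ strongly convex and $\nabla f$ Lipschitz.*

*Proof.* Take $a=s/2$. Since $\sigma_1(a,b)\to a$ as $b\to\infty$, Lemma 3.4 applies for large $b$. Put $M=G/\delta$. For large $b$ and $c$, (3.7) shows that the first trial stepsize is accepted near $w$ and $Rw$. Then (3.8) gives (3.5), and the proof of Lemma 3.3(i) applies. □

### 3.4. Convex quadratic lower-level problems

Call a pair $(C,M)$ *quadratic* if $Mx=Ax+q$, where $q\in\mathcal H$ and $A$ is bounded, self-adjoint and positive semidefinite. Without constraints, the threshold disappears for this class.

**Theorem 3.3.** *For all $\delta>0$ and $\ell,\mu\in(0,1)$, both algorithms converge on the class of solvable quadratic pairs with $C=\mathcal H$.*

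*Proof.* We verify (3.3) for $W=(I+\delta A)^{-1}$. Omit the index $n$, and put $u=w-p$ and $r=\chi/\delta\in(0,1]$. Then
$$e=\chi Au,\qquad\Delta=\chi Ae,\qquad z-p=(I-\chi A+\chi^2A^2)u.$$
For $t\ge0$,
$$\frac{2r}{1+r}t^2(t-1)-\frac r{r+t}\big[(1-t+t^2)^2-1\big]=\frac{rt(t-1)^2\big[(1-r)t+2(1+r)\big]}{(1+r)(r+t)}\ge0.$$
Since $W=r(rI+\chi A)^{-1}$, the spectral theorem for $\chi A$ gives
$$\|z-p\|_W^2-\|w-p\|_W^2\le\frac{2r}{1+r}\big(\langle\Delta,e\rangle-\|e\|^2\big)\le-r(1-\mu)\|e\|^2.$$
Also, $\|(I-W)u\|=\delta\|WAu\|\le\|e\|/r$. As $r$ is bounded away from zero, Lemma 3.2 applies. □

A triangle as feasible set is enough to destroy this conclusion for Algorithm T. In the example below, short steps slowly reduce the coordinate of high curvature. A constraint then lets a long step pass the test, and this step throws the iterate far away again.

**Theorem 3.4.** *For all $\delta>0$ and $\ell,\mu\in(0,1)$, Algorithm T fails on the class of quadratic pairs in which $C$ is a triangle in $\mathbb R^2$. Algorithm S fails on the class of quadratic pairs in which $C$ is a triangular prism in $\mathbb R^3$.*

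*Proof.* By Lemma 3.3 with $m=0$, it suffices to construct a trap for a quadratic pair on a triangle.

Put $\mu'=(1+\mu)/2$. Choose $k\in(0,1)$ with $\bar t:=\mu'(1+k^2)<1$. Then choose $\rho<1$ with $1-t+t^2<\rho$ on $[\ell\mu,\bar t]$. Set
$$X=\frac{k+2/k}{1-\bar t},\qquad u_0=\frac{\ell\mu^{3/2}}{4\sqrt b},\qquad\varphi(u)=1-\frac{\log(2b/u)}{2\log(2b/u_0)}.$$
Here $b\ge\max\{4,X\}$ is so large that
$$\frac2{kb}\le u_0\le\frac k2,\qquad\varphi(u)-\varphi(\rho u)=\frac{\log(1/\rho)}{2\log(2b/u_0)}\ge\frac3b, \tag{3.10}$$
$$\frac{1-\mu'}4b^2u_0^3\ge X+1,\qquad2\sqrt{\frac b{1-\mu'}}\le b-1. \tag{3.11}$$
The function $\varphi$ is increasing, with $\varphi(u_0)=1/2$ and $\varphi(b)<1$. Finally, take
$$0<\eta\le\min\{\mu'-\mu,\ \ell\mu/b,\ u_0,\ 1-\varphi(b)\}$$
so small that $(1-t+t^2)u+\eta\le\rho u$ for $t\in[\ell\mu,\bar t]$ and $u\ge u_0$.

Define
$$C=\{(u,v):0\le u\le kv,\ v\le1\},\qquad M(u,v)=\delta^{-1}(bu,2).$$
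The only solution is the origin. We show that $U=U_1\cup U_2$ is a trap, where
$$U_1=\{u_0\le u\le b,\ \varphi(u)\le v\le1+\eta\},\qquad U_2=[X,b]\times[-\eta,1+\eta].$$

Let $w=(u,v)\in U$, let $\chi=\lambda\delta$ be $\eta$-admissible at $w$, and put $t=\lambda b$. For the rest of the proof, subscripts on vectors denote coordinates. We have
$$y=P_C\xi,\qquad\xi=((1-t)u,\ v-2\lambda),$$
$$z:=y+\Delta=(tu+(1-t)y_1,\ y_2),\qquad s(w,\chi)=\frac{te_1^2}{e_1^2+e_2^2}\le\mu'.$$
Every trial step with $t\le\mu$ satisfies (Ar-I). Admissibility therefore gives $t>\ell\mu$, and so $\lambda\ge\eta$.

The set $C$ is stable under lowering the first coordinate toward $0$ and under raising the second toward $1$. Hence
$$0\le y_1\le\max\{\xi_1,0\},\qquad y_2\ge\min\{\xi_2,1\},\qquad e_2\le2\lambda. \tag{3.12}$$
We shall also use the following consequence of these formulas:
$$|e_2|\le ke_1\quad\Longrightarrow\quad t\le\bar t\ \text{ and }\ \ell\mu u\le z_1\le(1-t+t^2)u\le\rho u-\eta. \tag{3.13}$$

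**Case 1: $w\in U_2$.** Here $e_1\ge X-k\ge2/k$ and $|e_2|\le2$, so (3.13) applies. It follows that $\xi_1\ge k+2/k$ and $\xi_2\ge-1$.

Thus $\xi-(k,1)$ is a nonnegative combination of $(1,-k)$ and $(0,1)$, the outer normals at the vertex $(k,1)$. Hence $y=(k,1)$. So $z_2=1$ and $k\le z_1\le b-\eta$, which gives $\mathbb B(z,\eta)\subset U_1$.

**Case 2: $w\in U_1$ and $t\le1$.** By (3.10) and (3.12), $e_1\ge tu$ and $e_2\le2t/b\le ke_1$.

Suppose that $e_2<0$. Then $y_2>v>0$, and the normal $\nu=\xi-y$ has negative second coordinate. So $y$ lies on the slanted edge and differs from the origin. Therefore $\nu=\pi_1(1,-k)+\pi_2(0,1)$ with $\pi_1,\pi_2\ge0$. Since $e=(tu,2\lambda)+\nu$, we get $-e_2\le k\pi_1\le ke_1$. Thus (3.13) applies whatever the sign of $e_2$.

The first trial stepsize $\delta$ exceeds $\chi$, and its trial point is the origin. Admissibility gives
$$\mu<s(w,\delta)=\frac{bu^2}{u^2+v^2}\le4bu^2.$$
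Hence $z_1\ge\ell\mu u\ge2u_0$. Moreover, (3.12) gives $\varphi(u)-2/b\le z_2\le1$. Every $(u',v')\in\mathbb B(z,\eta)$ therefore satisfies $u_0\le u'\le\rho u$ and
$$1+\eta\ge v'\ge\varphi(u)-3/b\ge\varphi(\rho u)\ge\varphi(u').$$
Thus $\mathbb B(z,\eta)\subset U_1$.

**Case 3: $w\in U_1$ and $t>1$.** Now $y_1=0$, and $y_2$ is the projection of $\xi_2$ onto $[0,1]$. So $e_1=u$ and $0\le e_2\le2\lambda$. The inequality $tu^2\le\mu'(u^2+4\lambda^2)$, together with $t>1$, yields
$$\frac{1-\mu'}4bu^2\le\lambda\le1.$$
Since $z_1=\lambda bu$, it follows that
$$\frac{1-\mu'}4b^2u_0^3\le z_1\le2\sqrt{\frac b{1-\mu'}}.$$
By (3.11), $X+1\le z_1\le b-1$. As $z_2\in[0,1]$, we have $\mathbb B(z,\eta)\subset U_2$.

The set $U$ is bounded and lies at distance at least $u_0$ from the origin. It is therefore a trap. □

## 4. Numerical examples

We use the parameters of [9, Section 4]:
$$\delta=2,\quad\ell=0.5,\quad\mu=0.1,\quad\theta=0.4,\quad\alpha_n=\frac1{n+1},\quad\epsilon_n=\frac{100}{(n+1)^2}.$$
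All the calculations can be checked by hand.

**Example 4.1.** Let $C=\mathcal H=\mathbb C$, $Mx=2ix$ and $F=I$. Take $\gamma=1.7\beta/L_F^2=1.7$, as in [9]. The solution is $0$.

The left side of (Ar-I) vanishes, so $\chi_n=2$ and $z_n=(-15-4i)w_n$. Hence
$$|x_{n+1}|\ge0.15\sqrt{241}\,|w_n|\ge2|w_n|.$$
If $|x_n|\ge|x_{n-1}|$, then $|w_n|\ge(1+\theta_n)|x_n|-\theta_n|x_{n-1}|\ge|x_n|$. By induction, $|x_n|\ge2^{n-1}|x_1|$ whenever $x_0=x_1\neq0$. This contradicts Theorems 3.2 and 3.3 of [9].

**Example 4.2.** For these parameters, Section 3 gives the following ranges.

| Lower-level problem | Convergence | Failure |
|---|---|---|
| $1/L$-cocoercive, arbitrary $C$ | $L<5$ | $L>5$ |
| $1/L$-cocoercive, $C=\mathcal H$ | $L<3+\sqrt{13}$ | $L>3+\sqrt{13}$ |
| Convex with $L$-Lipschitz gradient, $C=\mathcal H$ | $L<3+\sqrt{13}$ | $L>3+\sqrt{13}$ |
| Convex quadratic, $C=\mathcal H$ | every $L$ | never |
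| Convex quadratic, $C$ a polytope | $L<5$ | all large $L$ |

**Example 4.3.** Let $K$ be the trapezoid with vertices $(\pm59.96,0)$ and $(\pm27.4,31.36)$, and put
$$Mx=0.01x+\tfrac12P_K(32x),\qquad C=\mathbb R^2.$$
This is the construction of Lemma 3.4 with $a=0.02$, $b=32.02$, $c=30$ and $h=32$. In particular, $M\in\mathcal G(0.01,16.01)$.

At $w=(30,32)$ we have $2Mw=(28,32)$, $y=(2,0)$ and $2My=(60,0)$. Thus
$$s(w,2)=\frac8{113}<0.1,\qquad\frac{\|\Delta\|^2}{\|e\|^2}=\frac{128}{113}>1.$$
The first trial stepsize is accepted, and $z=(-30,32)$. By symmetry, Steps 2 and 3 exchange the points $(\pm30,32)$. Near these points they contract deviations by the factor $0.9804$, so the cycle is attracting.

## 5. Conclusions

The inner-product Armijo rule does not support the general convergence statements in Theorems 3.2 and 3.3 of [9]. For cocoercive operators we found the exact threshold for the Armijo constant, both with and without constraints. For convex quadratics, the rule is always safe without constraints, but no choice of linesearch parameters is safe for all quadratic programs over polytopes. Our counterexamples do not concern Algorithms 3.1 and 3.4 of [9].

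Three points remain open: the behavior when $\mu$ equals a threshold, the sharpness of $\mu_1$ when $m>0$ and $\mu_1>3/4$, and the exact threshold for gradients under constraints. For the last of these, our results give the leading asymptotic term.

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Cham, Springer, 2017.

[2] O. Burdakov, Y.H. Dai, N. Huang, *Stabilized Barzilai–Borwein method*, J. Comput. Math., **37**(2019), 916-936.

[3] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

[4] Y.H. Dai, R. Fletcher, *Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming*, Numer. Math., **100**(2005), 21-47.

[5] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

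[6] E.N. Khobotov, *Modification of the extra-gradient method for solving variational inequalities and certain optimization problems*, USSR Comput. Math. Math. Phys., **27**(1987), 120-127.

[7] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ékonom. i Mat. Metody, **12**(1976), 747-756.

[8] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26**(2016), 57-95.

[9] X. Qin, A. Petruşel, B. Tan, J.C. Yao, *Efficient extragradient methods for bilevel pseudomonotone variational inequalities with non-Lipschitz operators and their applications*, Fixed Point Theory, **25**(2024), 309-332.

[10] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., **13**(1993), 321-326.

[11] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373.

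[12] M.V. Solodov, P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., **34**(1996), 1814-1830.

[13] D. Sun, *A class of iterative methods for solving nonlinear projection equations*, J. Optim. Theory Appl., **91**(1996), 123-140.

[14] D. Sun, L. Zhang, W. Zhao, *Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity*, arXiv:2607.07585.

[15] D.V. Thong, Y. Shehu, O.S. Iyiola, *Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **84**(2020), 795-823.

[16] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[17] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

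[18] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Amsterdam, Elsevier, 2001.
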